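# Two-Colour Zig-Zag Numberlink on Rectangles by Hand: Soundness of the Catalogue, a Finite Characterization, and Completeness for Spread Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zig-Zag Numberlink asks for disjoint paths that join given pairs of cells and cover a grid. For two pairs on a rectangle with both sides at least 11, Zzyzek characterized solvability by an explicit catalogue of forbidden patterns. Both directions of that proof use a computer.

We replace part of it by short hand proofs. The 65 listed corner configurations are refuted by six forcing rules and six further local arguments. Dickson's lemma gives a finite characterization and a linear-time construction on every rectangle, for any fixed number of pairs. A direct construction shows that the explicit catalogue is complete when the endpoints are spread out, which covers all but an O(1/(RC)) fraction of the instances on an R × C rectangle.

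**This falls short of the full theorem: we do not prove that the explicit catalogue is complete for the remaining instances.**

## AI disclosure

This paper was written by an AI system. No computation was run, and the proofs have not been machine-checked.

## 1 Introduction

A Numberlink puzzle marks pairs of cells in a grid, to be joined by disjoint paths. In the zig-zag version, no cell may be left over. The problem is NP-complete when the number of pairs is part of the input [1]. For one pair on a rectangle it was solved by Itai, Papadimitriou and Szwarcfiter (IPS) [5].

The main theorem of Zzyzek [10] concerns two pairs on an R × C rectangle. It makes three assertions.

- If R, C ≥ 11, an instance is solvable exactly when no entry of an explicit catalogue fires.
- If a side is at most 10, dynamic programming decides the instance in linear time.
- Solutions can be constructed in polynomial time.

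The proof certifies the corner entries by window computations. It establishes completeness by a search over about 2.8 × 10¹⁰ instances.

We prove the following without a computer. Call a two-pair instance *spread* if the row indices of its endpoints, or the column indices, listed as r₁ ≤ r₂ ≤ r₃ ≤ r₄, satisfy

r₂ − r₁ ≥ 6,  r₃ − r₂ ≥ 17,  r₄ − r₃ ≥ 6.

**Theorem 1 (Main theorem).**

(a) If R, C ≥ 11 and an entry of the catalogue in Section 5 fires, the instance is unsolvable.

(b) If R, C ≥ 11, every spread instance on which no entry fires is solvable.

(c) For every k there is a constant K such that a k-pair instance, on any rectangle, is solvable if and only if its K-truncation (Section 2) is solvable. There are finitely many K-truncations, so the unsolvable ones form a finite and complete list of forbidden patterns.

(d) For fixed k, a solution is constructed in time O(RC) whenever one exists. Two-pair instances with a side at most 10 are decided by dynamic programming in time O(max(R, C)).

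**What is not proved.** The proof of (c) gives no value for K, so it does not exhibit the list. For instances that are not spread, the assertion that passing Zzyzek's particular catalogue implies solvability still rests on the computation in [10]. Also, the text of [10] names three entries, L3–L5, without stating them. Section 5 supplies three patterns in their place, and we have not confirmed that they are the same.

**Contributions.**

- A hand proof for every corner configuration listed in [10], which removes the need for window certificates (Section 7.1 and Appendix B).
- A finite characterization and a construction that need no base-case analysis (Section 6). The construction time improves from O((R + C)RC) to O(RC), with an unspecified constant.
- A hand proof of completeness for spread instances (Section 7.2).

## 2 Definitions

The cell (r, c) lies in row r and column c, counted from 0 at the top left. An instance consists of k pairs of *endpoints*, all distinct, with k = 2 unless stated otherwise. Other cells are *empty*. Each pair has a *colour*, and in a solution each cell takes the colour of its path. Two cells are *joined* if they are consecutive on a path. Endpoints therefore have degree 1, and empty cells have degree 2.

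**Gaps and truncations.** A row or column is *free* if all its cells are empty. If s rows contain endpoints, the *row gaps* are the s + 1 numbers of free rows before, between and after them. A gap may be 0. Column gaps are defined in the same way.

For t ≥ 1, the *t-truncation* of an instance shortens every gap larger than t + 1 to whichever of t and t + 1 has the same parity. Its sides are at most 2k + (2k + 1)(t + 1).

**Shades and signs.** Put σ(r, c) = (−1)^(r+c). Cells of sign +1 have the shade *black*, and the others are *white*. The signs along a path from s to t sum to (σ(s) + σ(t))/2. So a solution requires

Σ σ(endpoints) = 2 Σ σ(cells).  (1)

**Settled cells.** Suppose that a path begins x, …, x′. We may delete the cells before x′, calling them *settled*, and treat x′ as an *effective endpoint*. We then say that x has been *moved* to x′, and often keep the name x. The settled signs sum to (σ(x) − σ(x′))/2, so moving an endpoint preserves (1).

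**One-path pieces.** A *ladder* is a rectangle with two rows. We use two cases of the IPS theorem [5]. Two cells of opposite shades are the ends of a Hamiltonian path

- in any rectangle of even area with both sides at least 4;
- in any ladder, unless the two cells form a column other than the first or last.

## 3 Related work

**Hamiltonian paths in grid graphs.** Cutting a rectangle and joining the solutions of the pieces is the method of IPS [5]. Exchanging two opposite sides of a unit square for the other two is also standard; see Umans and Lenhart [9].

**Numberlink.** The closest work is [10]. The catalogue comes from there, as do three of our forcing rules and the band extension lemma. We repeat the proof of that lemma, with the same counting argument, to keep this paper self-contained. No result of [10] is assumed.

Adcock et al. [1] ask whether the problem is polynomial for every fixed number of pairs. Theorem 1(c) shows that it is, non-constructively.

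**Disjoint path covers.** Two-path covers were studied on tori by Makino [7], on cylinders and tori by Park and Ihm [8], and on rectangles by Keshavarz-Kohjerdi [6]. According to [10], the entries T1, T2 and E1 already occur in [8], and [6] treats endpoints on the border.

**Well-quasi-orders.** Dickson's lemma [3] says that every subset of ℕᵈ has finitely many minimal elements in the coordinatewise order. Deducing that an algorithm exists from such a finiteness statement is a familiar technique [4]. We know of no earlier use of it for this problem.

**Frontier dynamic programming.** The algorithm for thin rectangles is the standard frontier method [2], also used in [10].

## 4 Overview of the approach

There are three arguments.

1. *Obstructions* (Theorem B). Counting degrees near a corner forces the first few edges of the paths. Usually the effective endpoints then alternate around the remaining region. In the other cases both paths close up near the corner.
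2. *Reductions.* Adding 2 to a positive gap preserves solvability. By Dickson's lemma, every solvable instance arises in this way from one of finitely many.
3. *Spread instances* (Theorem A). We move the upper two endpoints down and the lower two up. The band between them realizes both non-crossing pairings. An endpoint off the border lets us reverse the order of two paths, which gives the third pairing.

## 5 The catalogue of forbidden features

Entries are taken up to symmetries of the rectangle and exchange of the colours a and b. Near a corner we write ij for the cell (i, j). The notation pq|rs puts the endpoints of colour a at the cells p, q and those of colour b at r, s. Endpoints that are left out are unrestricted unless stated otherwise.

| Entry | Condition |
|---|---|
| P | Equation (1) fails. |
| T1 | The four endpoints alternate in colour around the border. |
| T2 | They alternate in colour around a 2 × 2 square. |
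| L1 | Every neighbour of some endpoint is an endpoint of the other colour. |
| L2 | 01 \| 10, with 00 empty. |
| L3* | 01 \| 11 20, with 00 and 10 empty. |
| L4* | 00 \| 02 20, with 01 and 10 empty. |
| L5* | 00 11 \| 02, with 01 and 10 empty. |
| L6 | Each pair consists of the two neighbours of an empty corner. |
| E1 | (0, ℓ), (1, ℓ+1) \| (1, ℓ+2), (0, ℓ+3), for some ℓ. |
| B | A triple of Appendix B occurs, and the fourth endpoint is a border cell outside the 6 × 6 corner square. |
| C, D | A four-endpoint configuration of Appendix B occurs. |
| R | Non-overlapping applications of R1–R3 leave four distinct effective endpoints alternating around the remaining region. |

The starred entries are our substitutes for L3–L5.

**Forcing rules.** Let

Q = {00, 01, 02, 10, 11, 12, 20, 21}.

Each rule below assumes that its new effective endpoints, and its settled cells other than the listed endpoints, are empty. The last column follows the boundary of the remaining grid graph from the left side to the top side.

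| Rule | Endpoints | Settled | Result | Boundary |
|---|---|---|---|---|
| F1 | 01 | 00, 01 | 01→10 | 20, 10, 11, 12, 02, 03 |
| F2 | 01, 03 | 00, 01, 02, 03 | 01→10, 03→12 | 20, 10, 11, 12, 13, 14, 04 |
| F3 | 01, 12 | 00, 01, 02, 12 | 01→10, 12→03 | 20, 10, 11, 21, 22, 23, 13, 03 |
| F4 | 01, 21 of one colour | 00, 01, 10, 11, 20, 21 | moved to 30, 12 | 30, 31, 32, 22, 12, 02 |
| F5 | 01, 12; or 01, 21; or 12, 21 of different colours | Q | moved to 30, 03; an endpoint at 12 goes to 03 | 30, 31, 32, 22, 23, 13, 03 |
| F6 | 00, 11 of one colour | 00, 01, 10, 11 | moved to 20, 02 | 20, 21, 22, 12, 02 |

The rules R1, R2 and R3 of [10] are F1, F6 and the last case of F5.

## 6 The algorithm

In this section the number k of pairs is arbitrary but fixed.

### 6.1 Reductions and band extension

**Lemma 2 (Band extension, from [10]).** Adding 2 to a positive gap of a solvable instance gives a solvable instance.

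*Proof.* By symmetry, insert two rows below a free row r. Suppose that the solution has m edges going down from row r. Lengthen them through the new rows. Their columns divide the other columns into intervals B₀, …, Bₘ, some of which may be empty.

We claim that some Bⱼ is empty or contains both ends of a horizontal solution edge in row r. Suppose not, and choose a cell of row r in each interval. This cell has degree 2 and no downward edge, so it has a horizontal edge. That edge must end at one of the m cells with a downward edge. Each of those cells has only one other edge, so they cannot serve m + 1 intervals. This proves the claim.

If Bⱼ is nonempty, the new cells in its columns form a ladder with at least two columns. Splice the boundary cycle of this ladder into the horizontal edge just found, by exchanging sides of a unit square.

Assign each other interval to the lengthened edge next to it on the side towards Bⱼ. No edge is assigned twice. If the interval is nonempty, replace the vertical step between the new rows by a detour that runs across the interval in one new row and returns in the other.

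All new cells are now covered, and the pairing is unchanged. ∎

### 6.2 A finite characterization

*Proof of Theorem 1(c).* The *type* of an instance records

- the order, with ties, of the labelled endpoints by row and by column;
- for each gap, whether it is zero, odd, or positive and even.

There are finitely many types. An instance is determined by its type and its vector of gaps.

Fix a type. If g ≤ g′ are two of its gap vectors, then g′ is obtained from g by repeatedly adding 2 to positive gaps. By Lemma 2, if g is solvable then so is g′. By Dickson's lemma, the type has finitely many minimal solvable vectors. Choose K ≥ 1 at least as large as every entry of every such vector, over all types.

Let g be the gap vector of an instance, and let g* be that of its K-truncation. They have the same type and g* ≤ g. So if g* is solvable, then g is solvable. Conversely, if g is solvable, then g ≥ m for some minimal solvable m. The entries of m are at most K, so g* ≥ m, and g* is solvable. ∎

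### 6.3 Pseudocode and complexity

The construction does not need to know K.

```
Solve(I):
  for t = 1, 2, 3, ...
    J := the t-truncation of I
    search J exhaustively for a solution
    if one is found: extend it to I by Lemma 2 and return it
    if J = I: return None
```

*Proof of Theorem 1(d).* On a solvable instance the loop stops by t = K. The searches therefore take time bounded in terms of k.

Store each cell with links to its neighbours. An application of Lemma 2 then takes time proportional to the number of cells inserted, so all applications together take time O(RC). The statement about thin rectangles is proved in Appendix A. ∎

A program that contains K can also decide every instance in O(1) arithmetic operations, by examining its K-truncation.

## 7 Proofs

Throughout this section k = 2 and R, C ≥ 11.

### 7.1 Soundness

**Theorem 3 (Theorem B, soundness of the catalogue).** An instance on which an entry fires has no solution.

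We need two lemmas.

**Lemma 4 (Crossing).** Take a solution and settle some initial segments of its paths. No face of the remaining grid graph has four distinct cells of alternating colours in order along its boundary.

*Proof.* Connect a point inside such a face to the four cells, by arcs within the face that meet only at that point. The two arcs to the cells of colour a, together with the subpath between those cells, form a simple closed curve. This curve separates the two cells of colour b. But they are connected by a subpath that avoids the curve. ∎

**Lemma 5 (Forcing).** Every solution obeys F1–F6.

*Proof.* **F1.** The empty corner is joined to both 01 and 10.

**F2 and F3.** After F1 the endpoint 01 has no edge left. So 02 is joined to 03 and 12.

**F4.** After F1, the cells 10 and 21 each have one edge left. The cell 20 needs two of 10, 21, 30, and the cell 11 needs two of 10, 21, 12. So each takes one of 10 and 21, and the edges 20–30 and 11–12 are used.

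**F5.** The black cells of Q have total degree 8, and its white cells have total degree 6. The only grid edges from its black cells to the outside are 02–03 and 20–30. Hence both are used, and no other solution edge leaves Q. Inside Q the solution consists of two subpaths, whose ends are 02, 20 and the two endpoints.

Suppose that one subpath connects the two endpoints. This is impossible if their colours differ, which excludes the case 12, 21. The other subpath runs from 02 to 20, so it uses one of 01, 12 and one of 10, 21. The first requirement excludes the case 01, 12. The second excludes the case 01, 21, since 10 lies on the subpath of 01. So the endpoints move to 03 and 30.

It remains to see where an endpoint at 12 goes. In the case 01, 12, use F3. In the case 12, 21, if 12 went to 30 and 21 to 03, then 02 would be joined to 01 and 20 to 10. The corner would then connect the two subpaths, which is impossible.

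**F6.** The cells 01 and 10 need four edges, and 00 and 11 supply at most two. So 01–02 and 10–20 are used, and each of 01, 10 is joined to one of the two endpoints. ∎

*Proof of Theorem 3.* Suppose that a solution exists.

**The unlisted entries.** P contradicts (1). T1 and T2 contradict Lemma 4, and so does R after Lemma 5. In L1 an endpoint has no available edge. In L2 the corner connects the two colours.

In L3* the path 01, 00, 10 cannot continue. In L4* we may assume by symmetry that 00 is joined to 01. The path continues to 11, and then 10 must be joined to 11 and 20, which differ in colour. In L5* the count used for F6 puts 02 on the path of colour a.

In L6 both paths have three cells, so they do not cover the rectangle. In E1 each of the cells (0, ℓ+1) and (0, ℓ+2) is joined to a neighbouring endpoint. These two cells thus have different colours and are not joined to each other. Again both paths have three cells.

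**The listed entries.** For every triple of B, and for 32 of the 36 configurations of C, one forcing rule leaves alternating effective endpoints. Appendix B gives the rule and the boundary order in each case, and Lemma 4 gives the contradiction. Four configurations of C and the three of D remain.

1. *01 22 | 13 30.* The path from 01 begins 01, 00, 10, and the cell 02 is joined to 12 and 03.

   If 10 is joined to 11, then 20 is joined to 21 and 30. So 21 has colour b, and the path continues 11, 12, 02, 03. If 10 is joined to 20, the path must continue to 21. Then 11 is joined to 21 and 12, and again the path reaches 12, 02, 03.

   In either case, settle this segment up to 03. The cells 30, 22, 13, 03 then alternate along the boundary.

2. *02 11 | 21 30.* The cell 01 is joined to 02 or 11, so 01, 00, 10 have colour a. The cell 20 is joined to 21 or 30, so it has colour b and is not joined to 10. The paths are therefore 21, 20, 30 and 02, 01, 00, 10, 11. They do not cover the rectangle.

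3. *02 20 | 12 21.* Joining 11 to both 01 and 10 would make a cycle. So 11 is joined to 12 or 21 and has colour b. For the same reason, one of 01, 10 is joined to 02 or 20, so 01, 00, 10 have colour a. The paths are 12, 11, 21 and 02, 01, 00, 10, 20. They do not cover the rectangle.

4. *03 21 | 31 40.* The cell 30 has colour b. If it is joined to 20, its path continues through 10, 00, 01, then one of 02 and 11, and then 12. The other of 02 and 11 must be joined both to 12 and to an endpoint of colour a, which is impossible.

   So one path is 31, 30, 40. The degrees at 20, 11 and 02 force the other to be 21, 20, 10, 00, 01, 11, 12, 02, 03. These paths do not cover the rectangle.

5. *00 01 | 11 20.* The cell 10 must be joined to 11 and 20, and then 00 to 01. Only five cells are covered.

6. *00 z | 02 13, where z is 14 or 23.* In the 2 × 4 corner block, the white cells have total degree 8 and the black cells have total degree 5. So the edges 10–20, 12–22 and 03–04 are all used, and no other solution edge leaves the block.

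   The cell 03 is joined to 02 or 13, so one endpoint of colour b moves to 04. The other two endpoints in the block differ in colour, so they move to 20 and 22. It is 00 that moves to 20. Indeed, if its path begins 00, 01, it continues to 11, and 10 must be joined to 11.

   Settle the block. The boundary reads 20, 21, 22, 23, 24, 14, 04, and the cells 20, 22, z, 04 alternate. ∎

This proves Theorem 1(a).

### 7.2 Completeness for spread instances

**Theorem 6 (Theorem A for spread instances).** A spread instance on which neither P nor T1 fires is solvable.

An *escape* of two endpoints moves both into one row p, along disjoint segments that settle exactly the rows above p.

**Lemma 7 (Escape).** Let the upper two endpoints be x, in row r₁, and y = (r₂, c), where r₂ ≥ r₁ + 6. Suppose that the other endpoints lie below row r₂ + 2. Then x and y have an escape with p ≤ r₂ + 2. If x or y is off the border, they have such escapes in both left-to-right orders.

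*Proof.* After a reflection we may assume c ≤ (C − 1)/2, and hence c ≤ C − 6. Let q be the even member of {r₂ − 1, r₂}.

For n = q − 2 or n = q, the first n rows contain x but not y, and n is even and at least 4. By IPS, we can move x to any cell of its own shade in row n, settling those rows. Choose j ∈ {C − 4, C − 3} so that (q, j) has the shade of x.

*An escape with x on the right.* Move x to (q, j). If r₂ = q, we are done. Otherwise cut the ladder in rows q, q + 1 just before column C − 4. Cover the left piece from y to (q+1, c+1), and the right piece from (q, j) to (q+1, j+2). Both paths then step down.

*An escape with x on the left.* Suppose that x or y is off the border. There are four cases.

1. *c = 0.* Then x is off the border. Run y up column 0, along row 0, and down the last column to row q + 1. By IPS, cover rows 1, …, q of columns 1, …, C − 2 by a path from x to (q, i), where i ∈ {2, 3} is chosen by shade.

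   Step x down to (q+1, i) and run it left through all unused cells on that side. Run y left along row q + 1 to column i + 1. Both paths step down.

2. *c ≥ 1 and r₂ = q + 1.* Move x to (q, j). Run it left to column 0, down one row, and right to column c − 1. Run y right to (q+1, j+1). From there cover the ladder in rows q, q + 1 and columns j + 1, …, C − 1, ending at (q+1, j+2). Both paths step down.

3. *r₂ = q, and either c ≥ 2, or c = 1 and x is black.* Row q has a cell of the shade of x to the left of y. Move x there.

4. *r₂ = q, c = 1 and x is white.* Move x to (q−2, 5). Cover the ladder in rows q − 2, q − 1 and columns 4, …, C − 1, ending at (q−2, 4). Continue left to column 0, down to (q+1, 0), and right to (q+1, 1).

   Run y through (q−1, 1), (q−1, 2), (q−1, 3) to (q, 3). From there cover the ladder in rows q, q + 1 and columns 2, …, C − 1, ending at (q+1, 5). Both paths step down. ∎

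**Lemma 8 (Middle band).** Consider a rectangle with at least 14 rows and C ≥ 11 columns. Let u lie to the left of u′ in its first row, and v to the left of v′ in its last row. If (1) holds, both pairings uv|u′v′ and uu′|vv′ are solvable.

*Proof.* **Moving the endpoints apart.** Using two rows, we can move u into the first four columns and u′ into the last four, keeping their shades.

To see this, let their columns be i < j. Cut the top ladder after column i if i ≤ C − 5, and after column j − 1 otherwise. Cover each piece from its endpoint to a cell of its lower row, chosen as follows, and step down.

- On the left, end in column i if i ≤ 3, and in column i mod 2 otherwise.
- On the right, if i ≤ C − 5, end in one of the last four columns that has the parity of j and differs from j. Otherwise end in column j.

A path starts and ends in the same column only when that column is an end of its piece. So IPS supplies all these paths. Do the same for v and v′ from below.

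**Matching the shades.** We next arrange that σ(u) = −σ(v) and σ(u′) = −σ(v′). Suppose that this does not already hold.

If the area is even, (1) gives σ(u) = σ(v) = −σ(u′) = −σ(v′). If the area is odd, exactly three endpoints have the shade of the corners. In that case, reflect top and bottom if necessary so that v and v′ are among them. In both cases u and u′ have opposite shades.

Cut the next ladder after column s ∈ {4, 5}, where s has the parity of the column of u. Use its two pieces to move u and u′ to columns s and s + 1 of the following row. Run them outwards to the ends of that row, and step down.

In the odd case, both now have the shade opposite to v and v′, as required. In the even case, run them inwards along one more row to adjacent columns, and step down. Choose these columns so that σ(u) = −σ(v), which also gives σ(u′) = −σ(v′). Then move them apart again as above.

**Joining.** At most ten rows have been used, so at least four remain. By (1), the remaining area is even. Cut it after column 5. Both pieces have even area and sides at least 4, so IPS gives a path from u to v covering the left piece and a path from u′ to v′ covering the right. This solves the first pairing.

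The top cells in columns 5 and 6 are empty corners of their pieces, so both use their downward edges. Replace these two edges by the horizontal sides of the same unit square. The removed edges lay on different paths, so we obtain two covering paths with a different pairing. Lemma 4 excludes uv′|u′v. The new pairing is therefore uu′|vv′. ∎

*Proof of Theorem 6.* Transpose if necessary so that the rows are spread. Forget the colours, and consider the three pairings of the four endpoints. Equation (1) does not depend on the pairing.

Apply Lemma 7 to the upper two endpoints and, upside down, to the lower two. At least r₃ − r₂ − 3 ≥ 14 rows remain, and (1) still holds. Lemma 8 solves the pairing that joins the upper two endpoints, and one of the other two pairings.

If some endpoint is off the border, reverse the order in its escape. Lemma 8 then solves the third pairing as well.

If all four endpoints are on the border, T1 fires for exactly one pairing, and that pairing is unsolvable. The two pairings we have solved are therefore the two on which T1 does not fire. ∎

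This proves Theorem 1(b).

For four independent uniformly random cells, the rows fail the spread condition with probability O(1/R). The columns fail it independently with probability O(1/C). Requiring the cells to be distinct changes these estimates by a bounded factor. So all but an O(1/(RC)) fraction of instances are spread.

## 8 Discussion

Of the two computations in [10], the window certificates can be dropped entirely. The large search is not needed for the existence of a finite characterization, for polynomial-time construction, or for spread instances. It is still needed to show that the explicit catalogue omits nothing among the other instances with sides at least 11.

A hand proof of that statement would have to treat close endpoints, including groups of three or four near a corner. It would also be useful to bound K in terms of k, since this would make the decision procedure of Section 6 explicit.

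## Appendix A. The plug DP

Assume that there are at most 10 rows. A *partial solution through column c* is a set of edges, each with an end in columns 0, …, c, such that

- every cell in those columns has its required degree;
- there is no cycle;
- no component contains endpoints of different colours.

Its components are paths whose ends are endpoints or cells of column c + 1. Its *signature* is the set of pairs of these ends. There are at most 14 possible ends, so the number of signatures is bounded.

There are boundedly many choices of edges for the next column. Whether a choice gives a partial solution, and the resulting signature, depend only on the old signature, that choice and the endpoint positions. So the set of attainable signatures is updated in constant time per column. A partial solution through the last column is exactly a solution, and the instance is decided in time linear in the long side.

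## Appendix B. The listed corner configurations

These are the configurations of [10], regrouped by the rule that refutes them. That paper assigns each to rectangles of even or odd area. Our proofs apply to both.

The last column lists the effective endpoints in the boundary order given in Section 5. Their colours alternate in every row.

**B.** The 21 even-area and 5 odd-area triples of [10] comprise the following 22 distinct triples. The three cells in the last column have colours a, b, a. The fourth endpoint has colour b and lies on the border beyond this stretch.

| Rule | Triple | Boundary order |
|---|---|---|
| F1 | 01 z \| 11, for z = 02, 03, 04, 05, 12 | 10, 11, z |
| F1 | 01 z \| 12, for z = 02, 04 | 10, 12, z |
| F1 transposed | z 11 \| 10, for z = 03, 04, 05 | 11, 01, z |
| F1 transposed | z 21 \| 10, for z = 02, 04 | 21, 01, z |
| F2 | 01 13 \| 03 | 10, 12, 13 |
| F5 | 01 12 \| z and 01 21 \| z, for z = 13, 22, 31 | 30, z, 03 |
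| F5 | 04 21 \| 12 | 30, 03, 04 |
| F6 | 00 11 \| z, for z = 12, 22 | 20, z, 02 |

**C.** The table contains 32 configurations.

| Rule | Configuration | Boundary order |
|---|---|---|
| F1 | 01 06 \| 07 11 | 10, 11, 06, 07 |
| F1 | 01 06 \| 11 70 | 70, 10, 11, 06 |
| F1 | 01 06 \| 12 60 | 60, 10, 12, 06 |
| F1 | 01 07 \| 11 60 | 60, 10, 11, 07 |
| F1 | 01 70 \| 11 60 | 70, 60, 10, 11 |
| F2 | 01 03 \| 11 13 | 10, 11, 12, 13 |
| F2 | 01 13 \| 03 04 | 10, 12, 13, 04 |
| F2 | 01 13 \| 03 z, for z = 20, 40 | z, 10, 12, 13 |
| F3 | 01 z \| 11 12, for z = 13, 22 | 10, 11, z, 03 |
| F3 | 01 12 \| 20 z, for z = 13, 22 | 20, 10, z, 03 |
| F4 | 01 21 \| 02 z, for z = 22, 31 | 30, z, 12, 02 |
| F5 | 01 13 \| 12 z, for z = 22, 31 | 30, z, 13, 03 |
| F5 | 01 22 \| 12 31 | 30, 31, 22, 03 |
| F5 | 12 z \| 13 21, for z = 22, 31 | 30, z, 13, 03 |
| F5 | 06 21 \| 12 60 | 60, 30, 03, 06 |
| F5 | 01 12 \| 04 z, for z = 22, 31 | 30, z, 03, 04 |
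| F5 | 01 21 \| 04 z, for z = 13, 22, 31 | 30, z, 03, 04 |
| F5 | 01 12 \| z 40 and 01 21 \| z 40, for z = 13, 22, 31 | 40, 30, z, 03 |

The other four are 01 22 | 13 30, 02 11 | 21 30, 02 20 | 12 21 and 03 21 | 31 40. They are cases 1–4 in the proof of Theorem 3.

**D.** The three configurations are 00 01 | 11 20, 00 14 | 02 13 and 00 23 | 02 13. They are cases 5 and 6 in that proof.
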